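# Limits of variable selection for spatial semivarying coefficient models with connected outliers

Claude

*Autonomous unpublished manuscript*

**Abstract** M-type methods for spatial semivarying coefficient models are recommended for their resistance to outliers, but their selection theory concerns clean data. We ask what any method can achieve when a fraction $\pi$ of $n$ responses is replaced inside a connected, possibly data-dependent patch of an $N$-dimensional lattice. The main tool is a coupling of two arbitrary product measures that agree outside a small connected set. For $N\ge3$, independent sites and regular errors, it shows that a patch can imitate a regression function exactly when the function's $L_{N/(N-1)}$ norm is at most of order $\pi$. For $N\ge3$, smoothness $\gamma\ge3/2$, a regular design, a bounded score and finite-range dependence, the smallest $L_2$ norm at which a varying coefficient can be selected has order
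$$n^{-2\gamma/(4\gamma+1)}+(\pi/\sqrt n)^{2\gamma/(4\gamma+1)}+\pi^{(2\gamma+1)/(2\gamma+2-2/N)}.$$
The minimax estimation rate is also found. For $N=2$ the results hold up to logarithmic factors.

**Keywords** Lattice data · Variable selection · Connected outliers · Minimax lower bound · Coupling · M-type estimator

## 1 Introduction

Varying coefficient models let covariate effects in spatial regression change with an index variable. Tang (2014) and Lu et al. (2014) studied their robust estimation. Wang (2018) proposed a penalized M-type spline estimator for the semivarying model, and proved that it selects the right variables and attains the optimal nonparametric rate. Those theorems assume clean data, and resistance to outliers is shown numerically. This leaves open how many outliers the two conclusions can survive, for that estimator or any other.

For outliers in unrestricted positions much is known. Chen et al. (2016) showed that total variation governs Huber's model. Zhao and Wan (2023) obtained nearly sharp rates for Lipschitz regression with replaced responses, and Li and Neykov (2026) treated general function classes. Canonne et al. (2023) determined, up to logarithms, the cost of contamination in Gaussian mean testing.

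Spatial outliers often come in patches. Patchy outliers have been studied in time series (Martin and Yohai 1986) and in simulations on lattices (Gierse and Fried 2026). The closest probabilistic work concerns the detection of a path planted in noise (Arias-Castro et al. 2008; Berger and Peres 2013; Chatterjee and Zeitouni 2018). It asks whether the path is visible. Our lower bounds need a connected set on which changes reproduce a *different law on the whole lattice*. We know of no minimax theory for coefficient functions or their selection under this constraint.

This paper makes three contributions.

(I) Any two product measures can be coupled to agree outside a connected set whose size is controlled by a divergence of order $N/(N-1)$. For identically distributed sites the bound is sharp up to logarithmic factors for every pair of laws. In the plane, the Hellinger distance thus takes the place of total variation. For regression with independent sites, regular errors and $N\ge3$, the bound is sharp up to constants.

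(II) We find the minimax selection boundary and estimation rate for the varying coefficients. They are exact in order for $N\ge3$, and up to logarithms for $N=2$. The lower bounds hold for independent Gaussian errors. The upper bounds allow heavy tails and heteroscedasticity, but need a bounded score, $\gamma\ge3/2$ and finite-range dependence.

(III) Connectedness improves the contamination term by a power of $\pi$ in every dimension $N\ge2$. It also exposes a regime of the selection boundary that is absent for scattered outliers. Under Wang's condition $\gamma>N+1/2$, this regime occurs exactly when $N\le4$.

The main difficulty is the coupling. Coupling site by site and then joining the altered sites costs far too much. We instead move all discrepancies onto a few random curves that fluctuate at every scale, in the spirit of the unpredictable paths of Benjamini et al. (1998). A martingale device of Maurey, published by Eldan and Lehec (2014), makes the coupling exact.

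Section 2 gives the model, the results and the procedures. Section 3 compares connected and scattered outliers. The proofs are in the Appendix.

## 2 Selection and estimation under connected contamination

### 2.1 Spatial semivarying coefficient models with a patch of outliers

Let $N\ge2$, $\mathcal I_n=\{1,\dots,L\}^N$ and $n=L^N$. The clean data satisfy
$$Y_i=X_i^T\alpha(U_i)+Z_i^T\beta+\epsilon_i,\qquad i\in\mathcal I_n,\tag{1}$$
where $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^q$ and $U_i\in[0,1]$. The dimensions $p,q$ are fixed. Write $W_i=(X_i,Z_i,U_i)$.

A *patch* is a subset of $\mathcal I_n$ that is connected through nearest neighbours. A *contamination of size $m$* chooses a patch $A$ with $|A|\le m$ and replaces the responses on $A$ by arbitrary values. Both choices may be random and may depend on the clean data. The covariates are unchanged, and $A$ is not observed. Put $\pi=m/n\in(0,1]$.

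**Remark 1** Any $k$ sites can be joined using $O(Lk^{1-1/N})$ further sites (Few 1955). Hence the rates below are unchanged if up to $(m/L)^{N/(N-1)}$ separate patches of total size $m$ are allowed.

### 2.2 The main results

Put $s=N/(N-1)$. Let $\ell(t)=1$ if $N\ge3$, and $\ell(t)=1+\log_+(1/t)$ if $N=2$. For probability measures on a Polish space, define
$$D(P,Q)=\int\Big|\frac{dP-dQ}{dP+dQ}\Big|^{s}\,\frac{dP+dQ}{2}.$$
For $s=2$ this is comparable to the squared Hellinger distance. The limiting case $s=1$ is total variation.

**Theorem 1** (Connected Coupling) *Let $P_i,Q_i$, $i\in\mathcal I_n$, be probability measures with $\eta=\{n^{-1}\sum_iD(P_i,Q_i)\}^{1/s}>0$. The following hold with constants depending only on $N$.*

(I) *There is a coupling of $\bigotimes_iP_i$ and $\bigotimes_iQ_i$ whose two samples agree outside a random patch $A$ with*
$$E|A|\le C\{L+n\eta\,\ell(\eta)\}.\tag{2}$$

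(II) *Suppose $P_i=P$ and $Q_i=Q$ depend on neither $i$ nor $n$. Then any coupling that agrees outside a patch $A$ has $|A|\ge cn\eta\{\log(e/\eta)\}^{-1/s}$ with probability tending to one.*

For $N\ge3$, if $k$ pairs are mutually singular and the others are equal, (2) reduces to Few's bound.

For model (1), fix a convex loss $\rho$ whose right derivative $\Psi$ is bounded and takes both signs. The quantile and Huber losses are examples. We use the following conditions, with constants $\gamma$, $B$ and an integer $R\ge0$.

C1. $\gamma\ge3/2$. Each $\alpha_k$ lies in the ball $\mathcal H$ of radius $B$ in the Hölder space $C^\gamma[0,1]$, and $|\beta_k|\le B$.

C2. The field $(Y_i,W_i)$ is strictly stationary. Its restrictions to two sets at distance greater than $R$ are independent.

C3. The coordinates of $V_i=(X_i^T,Z_i^T)^T$ are bounded by $B$. The density of $U_i$ lies in $[1/B,B]$, and the eigenvalues of $E(V_iV_i^T\mid U_i)$ are at least $1/B$.

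C4. The function $\phi_i(t)=E\{\Psi(\epsilon_i+t)\mid W_i\}$ is $B$-Lipschitz. Moreover $|\phi_i(t)-b_it|\le Bt^2$, where $b_i=b(W_i)\in[1/B,B]$.

Let $\mathcal P$ be the class of laws satisfying C1–C4. We take $B$ large enough for $\mathcal P$ to contain the following *Gaussian submodel*. The sites are independent, $U_i$ is uniform, the coordinates of $V_i$ are random signs, and $\epsilon_i$ is normal with unit variance and $E\Psi(\epsilon_i)=0$. All these variables are independent.

**Theorem 2** (Identification) *Assume C1, C3 and C4, with independent and identically distributed sites. Let the errors be independent of the covariates and have a density with finite Fisher information. Fix two values of $(\alpha,\beta)$, let $f$ be the difference of their regression functions, and suppose $\eta=\{E|f(W_i)|^s\}^{1/s}>0$. Fix $\pi$ and allow contaminations of size $\lfloor\pi n\rfloor$. There are constants $c,C$, free of $f$ and $\pi$, such that:*

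(I) *if $\pi\ge C\eta\,\ell(\eta)$, then for large $n$ the two worst-case error probabilities of any test between the two values sum to at least $1/2$;*

(II) *if $\pi\le c\eta$, some test has both worst-case error probabilities tending to zero.*

We now turn to selection. Let $\mathcal S=\{k:\alpha_k\not\equiv0\}$. Let $\mathcal P(\delta)$ consist of the laws in $\mathcal P$ with $\|\alpha_k\|_2\ge\delta$ for all $k\in\mathcal S$. Define
$$\varsigma=\frac{2\gamma}{4\gamma+1},\qquad \kappa=\frac{2\gamma+1}{2\gamma+2-2/N},\qquad \pi_-=\frac{\pi}{\ell(\pi)},\qquad \pi_+=\pi\,\ell(\pi)^{1/2},$$
$$\delta_{\rm sel}(t)=n^{-\varsigma}+(t/\sqrt n)^{\varsigma}+t^{\kappa},\qquad \delta_{\rm est}(t)=n^{-\gamma/(2\gamma+1)}+t^\kappa .$$
Note that $4/5\le\kappa\le1$, and that $\pi_-=\pi_+=\pi$ when $N\ge3$. In the next two theorems, suprema also run over all contaminations of size $m$. The statements hold for all large $n$, uniformly in $1\le m\le n$.

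**Theorem 3** (Selection Boundary)

(I) *There is $c>0$ such that every selector $\widehat{\mathcal S}$ satisfies*
$$\sup_{\mathcal P(c\delta_{\rm sel}(\pi_-))}\Pr(\widehat{\mathcal S}\ne\mathcal S)\ge1/4.$$

(II) *For each $\tau>0$ there is $C$ such that the selector of Sect. 2.3 satisfies*
$$\sup_{\mathcal P(C\delta_{\rm sel}(\pi_+))}\Pr(\widehat{\mathcal S}\ne\mathcal S)\le\tau.$$

**Theorem 4** (Estimation Rate)

(I) *There is $c>0$ such that every estimator $\widehat\alpha$ satisfies*
$$\sup_{\mathcal P}\Pr\Big\{\max_k\|\widehat\alpha_k-\alpha_k\|_2\ge c\,\delta_{\rm est}(\pi_-)\Big\}\ge1/4.$$

(II) *For each $\tau>0$ there is $C$ such that the estimator of Sect. 2.3 satisfies*
$$\sup_{\mathcal P}\Pr\Big\{\max_k\|\widehat\alpha_k-\alpha_k\|_2\ge C\,\delta_{\rm est}(\pi_+)\Big\}\le\tau.$$

**Remark 2** Both lower bounds are proved within the Gaussian submodel. For $\gamma>N+1/2$ this submodel meets the model assumptions of Wang (2018), so the bounds restrict every method in that setting. The upper bounds use C2, which is stronger than the mixing condition there. We do not determine the logarithmic factors for $N=2$, and we do not treat patches that must be independent of the data.

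### 2.3 Procedures attaining the bounds

Take $\delta=C_0\delta_{\rm sel}(\pi_+)$ for selection and $\delta=C_0\delta_{\rm est}(\pi_+)$ for estimation. Set
$$K=\lceil(C_1/\delta)^{1/\gamma}\rceil,\qquad\lambda=\delta^{2\gamma/(2\gamma+1)},\qquad [x]_\lambda=\max\{-\lambda,\min(x,\lambda)\}.$$
The constants $C_0,C_1$ are chosen in the proof, and $c_*$ comes from Lemma 4. The tuning uses $m$, $\tau$ and the constants of $\mathcal P$. If $\delta$ exceeds a fixed small $\delta_0$, select nothing and estimate by zero. Otherwise proceed as follows.

*Step 1.* Split the sites whose coordinates are all multiples of $R+1$ into two halves, $\Lambda_1$ and $\Lambda_2$. By C2 the clean observations at these sites are independent.

*Step 2.* Divide $[0,1]$ into $K$ equal cells. In each half and each cell, minimize the sum of the $\rho$-losses, modelling all $p+q$ coefficients as polynomials in $U_i$ of degree $\lceil\gamma\rceil-1$. This gives piecewise polynomials $\widetilde\alpha_k^1$ and $\widetilde\alpha_k^2$.

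*Step 3.* Select $k$ if
$$T_k=\int_0^1[\widetilde\alpha_k^1(u)]_\lambda\,[\widetilde\alpha_k^2(u)]_\lambda\,du>c_*^2\delta^2/4.$$

*Step 4.* For estimation, let $\widehat\alpha_k$ minimize $\|[\widetilde\alpha_k^1-g]_\lambda\|_2$ over $g\in\mathcal H$.

Clipping limits the spikes that a patch can create by visiting sites with nearly equal $U_i$. Step 4 adapts the projection idea of Zhao and Wan (2023). Selection requires only $2K$ convex fits of fixed dimension.

## 3 Comparison with scattered outliers

The first term of $\delta_{\rm sel}$ is the classical detection rate (Ingster and Suslina 2003). The third term comes from a patch that imitates one narrow bump in $\alpha_k$. The middle term comes from a patch that slightly inflates the noise in every cell, and so imitates a rapidly oscillating coefficient. It parallels the term that Canonne et al. (2023) found for adaptive contamination in mean testing.

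The middle term dominates on a polynomial range of $\pi$ if and only if $\kappa>2\varsigma$, that is, $2\gamma(N-4)<N$. For $\gamma>N+1/2$ this means $N\le4$.

If $A$ may be any set of $m$ sites, the selection and estimation rates become
$$n^{-\varsigma}+\pi^{\kappa_\infty}\quad\text{and}\quad n^{-\gamma/(2\gamma+1)}+\pi^{\kappa_\infty},\qquad\kappa_\infty=\frac{2\gamma+1}{2\gamma+2}<\kappa.\tag{3}$$
This is verified at the end of the Appendix. The second formula extends the Lipschitz rate of Zhao and Wan (2023).

For $N\ge3$, the nonparametric rate in Theorem 2 of Wang (2018) can therefore be kept uniformly if and only if
$$m=O\big(n^{1-\gamma/\{(2\gamma+1)\kappa\}}\big).$$
The clean selection boundary can be kept if and only if $m=O(\min\{n^{1/2},n^{1-\varsigma/\kappa}\})$. Table 1 gives an example.

**Table 1** Largest harmless order of $m$ for $\gamma=4$

| Outliers | Exponent of $\pi$ | Selection | Estimation |
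|---|---|---|---|
| Connected, $N=2$ (up to logarithms) | $1$ | $n^{1/2}$ | $n^{5/9}$ |
| Connected, $N=3$ | $27/28$ | $n^{1/2}$ | $n^{131/243}$ |
| Scattered | $9/10$ | $n^{73/153}$ | $n^{41/81}$ |

## 4 Appendix

The constants $c,C$ may change between occurrences and never depend on $n$ or $m$. Put $d=N-1$.

**Lemma 1** (Maurey; see the proof of Proposition 9 in Eldan and Lehec 2014) *Let $M$ be a continuous vector martingale on $[0,T]$ with $M_0=0$ and quadratic variation matrix $[M]_T\preceq I$. Let $G$ be an independent standard normal vector. Then each of $(I-[M]_T)^{1/2}G\pm M_T$ is standard normal.*

**Lemma 2** *There are $c_0,C>0$, depending only on $N$, with the following property. Let $H\in\{1,\dots,L\}$, let $J\ge1$ be an integer, and let $2^{-J}\le a_i\le1$ and $|\mu_i|\le c_0a_i$ for $i\in\mathcal I_n$. Then there are standard normal vectors $\xi,\xi'$ and a random patch $A\supset\{i:a_i=1\}$ such that $\xi_i+\mu_i=\xi_i'$ for $i\notin A$, and*
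$$E|A|\le C\Big(nH^{-d}+HJ_N^2\sum_ia_i^s\Big).\tag{4}$$
*Here $J_2=J$, and $J_N=1$ for $N\ge3$.*

*Proof* Write site $i$ as $(x_i,y_i)$ with $y_i\in\{1,\dots,L\}^d$. Partition the range of $y$ into at most $(2L/H)^d$ boxes with sides at most $H$. This divides $\mathcal I_n$ into slabs, which we treat independently. Fix a slab and a point $y_0$ in its box. Number its sites $1,2,\dots$ so that $x_i$ is nondecreasing.

*A martingale for each site.* Let $\chi\ge0$ be a nonzero smooth function supported in the unit ball of $\mathbb R^d$. With $G_0$ standard normal in $\mathbb R^d$ and $0\le t\le H^2$, put
$$w_i=Ha_i^{1/d},\qquad v_i(t)=(w_i^2+H^2-t)^{1/2},\qquad F_i(t,y)=E\chi\Big(\frac{y-y_i+\sqrt{H^2-t}\,G_0}{w_i}\Big).$$
Since $|y_i-y_0|\le CH$ and $w_i\le H$, we have $F_i(0,y_0)\ge ca_i$. Hence $g_i=a_i\nabla_yF_i/F_i(0,y_0)$ satisfies
$$|g_i(t,y)|\le Cw_i^d\,v_i^{-d-1}\exp(-|y-y_i|/v_i).\tag{5}$$
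To see this, differentiate $\chi$ when $H^2-t\le w_i^2$, and differentiate the Gaussian density otherwise. Define
$$\omega_i(t)=v_i^{-2}\{(w_i/v_i)^{1/2}+J^{-1}\},\qquad \theta_i(t,y)=|g_i(t,y)|^2/\omega_i(t).$$
Then
$$\theta_i\le C,\qquad\int_0^{H^2}\omega_i\,dt\le4+J^{-1}\log(1+a_i^{-2/d})\le C.\tag{6}$$

Let $\Gamma_t(i)\in\mathbb R^d$ be continuous martingales, all started at $y_0$, with covariations
$$d[\Gamma(i),\Gamma(j)]_t=\Sigma_{ij}\,I_d\,dt,\qquad \Sigma_{ij}=e^{-(\Theta_i-\Theta_j)^2/2},\qquad\Theta_i=\sum_{j\le i}\theta_j(t,\Gamma_t(j)).$$
The matrix $\Sigma$ is positive semidefinite, bounded and continuous in $(t,\Gamma)$. Such a process therefore exists (Stroock and Varadhan 1979, Sect. 6.1). Since $\Sigma_{ii}=1$, each $\Gamma(i)$ is a Brownian motion. By Itô's formula,
$$M_t(i)=a_iF_i(t,\Gamma_t(i))/F_i(0,y_0)$$
is a martingale with $M_0(i)=a_i$ and $dM_t(i)=g_i\cdot d\Gamma_t(i)$. Its final value is zero unless $|\Gamma_{H^2}(i)-y_i|\le w_i$.

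*Quadratic variation.* The numbers $\theta_j\le C$ are the lengths of the consecutive intervals $(\Theta_{j-1},\Theta_j]$. Comparison with a Gaussian integral gives $\sum_j\Sigma_{ij}\theta_j\le C$. For any real vector $h$,
$$|h_ih_j\,g_i\cdot g_j|\le\tfrac12(h_i^2\omega_i\theta_j+h_j^2\omega_j\theta_i).$$
Thus $\sum_{i,j}\Sigma_{ij}h_ih_j\,g_i\cdot g_j\le C\sum_ih_i^2\omega_i$. By (6), $[M]_{H^2}\preceq CI$ on every path. The same bound holds when the independent slabs are combined.

For small $c_0$, Lemma 1 applies to the martingale with coordinates $\mu_i\{M_t(i)-a_i\}/(2a_i)$. It gives standard normal vectors with
$$\xi_i+\mu_i-\xi_i'=\mu_iM_{H^2}(i)/a_i.\tag{7}$$

*Distance between consecutive points.* The martingale $\Gamma(i)-\Gamma(i-1)$ starts at zero. The trace of its quadratic variation is at most $d\int\theta_i^2\,dt$. By the Burkholder–Davis–Gundy inequality,
$$E|\Gamma_{H^2}(i)-\Gamma_{H^2}(i-1)|\le CE\Big(\int_0^{H^2}\theta_i^2\,dt\Big)^{1/2}.$$
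Split time into phases on which $r\le v_i<2r$, where $r=2^jw_i$ and $j\ge0$. There are at most $CJ$ phases, and phase $j$ lasts at most $4r^2$. By (5), during that phase,
$$\theta_i\le C2^{-2dj}\min(2^{j/2},J)\exp(-|\Gamma_t(i)-y_i|/r).$$

The supremum of the exponential factor over the phase has mean at most $C(r/H)^d$. This is trivial if $r\ge H/4$. Otherwise the phase starts at a time $t_0\ge3H^2/4$, so $\Gamma_{t_0}(i)$ has density at most $CH^{-d}$. The later increments are independent of it and satisfy $E\exp\{\sup_t|\Gamma_t(i)-\Gamma_{t_0}(i)|/r\}\le C$, which gives the claim.

Summing over phases and using $w_i^{d+1}H^{-d}=Ha_i^s$, we obtain
$$E|\Gamma_{H^2}(i)-\Gamma_{H^2}(i-1)|\le CHa_i^s\sum_{0\le j\le CJ}2^{-(d-1)j}\min(2^{j/2},J)\le CHJ_N^2a_i^s.\tag{8}$$

*The patch.* In each slab draw the following:

- the axis $[1,L]\times\{y_0\}$;
- the polygonal line from $(1,y_0)$ through the points $(x_i,\Gamma_{H^2}(i))$ in order;
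- a segment from $(x_i,\Gamma_{H^2}(i))$ to site $i$ whenever $M_{H^2}(i)\ne0$;
- a segment from the axis to each site with $a_i=1$.

A segment of the third kind has length at most $w_i$ and is present with probability at most $Ca_i$. Since $a_iw_i=Ha_i^s$, (8) shows that the expected total length in the slab is at most $C(L+HJ_N^2\sum_ia_i^s)$.

Join the axes at a cost of $CH$ per slab, and project the resulting connected set onto $[1,L]^N$. Projection fixes all sites and does not increase length. Let $A$ consist of the sites whose closed unit cubes meet the projected set. Then $A$ is a patch, and $|A|$ is at most a constant times one plus the total length. This gives (4), and (7) vanishes off $A$. □

The next lemma is the standard covering bound for greedy lattice animals (Cox et al. 1993; Martin 2002).

**Lemma 3** *Mark the sites independently, each with probability at most $p_0\in(0,1]$, and let $t\ge0$. With probability at least $1-e^{-t}$, every patch of at most $m$ sites contains at most $C(mp_0^{1/N}+\log n+t)$ marked sites.*

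*Proof* Tile the lattice by cubes of side $b=\lceil p_0^{-1/N}\rceil$. A patch is the range of a walk with at most $2m$ steps. Record the cube of the walk every $b$ steps. This gives a sequence of $k=\lfloor2m/b\rfloor+1$ cubes, and there are at most $n3^{Nk}$ such sequences.

The recorded cubes and their neighbours cover the patch and contain at most $k(3b)^N$ sites. The number $Q$ of marks in them has $Ee^Q\le e^{Ck}$. Markov's inequality and a union bound finish the proof. □

**Lemma 4** *There is $c_*\in(0,1]$ such that, if $\|g\|_{C^\gamma}\le2B$, $0<\delta\le1$ and $\|g\|_2\ge\delta$, then $\|[g]_\lambda\|_2\ge c_*\delta$ for $\lambda=\delta^{2\gamma/(2\gamma+1)}$.*

*Proof* Let $g_0=\delta g/\|g\|_2$. Taylor expansion on intervals of length $h\le1$, together with the equivalence of norms on polynomials, gives $\|g_0\|_\infty\le C(h^{-1/2}\delta+h^\gamma)$. Taking $h=\delta^{2/(2\gamma+1)}$ yields $\|g_0\|_\infty\le C\lambda$. Hence $|[g]_\lambda|\ge\min(|g_0|,\lambda)\ge c_*|g_0|$. □

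For the upper bounds, the *design* means the covariates at the sites of $\Lambda_1\cup\Lambda_2$. Given a contamination, define
$$e(u)=\frac Kn\,\#\{i\in A\cap(\Lambda_1\cup\Lambda_2):U_i\text{ is in the cell of }u\}.$$
Put $\sigma=(K/n)^{1/2}$ and $z=K^{-\gamma}+\sigma(\log n)^{1/2}$.

**Lemma 5** *Assume C1–C4, fix $k$, and let $K_0\le K\le n^{1/3}$ for a large constant $K_0$. There are functions $\varrho^l,\zeta^l$, $l=1,2$, determined by the clean data, for which the following hold uniformly over $\mathcal P$.*

(I) *On a design event of probability tending to one, $\varrho^l$ depends only on the design and $\|\varrho^l\|_\infty\le CK^{-\gamma}$. Given such a design, the restrictions of $\zeta^1,\zeta^2$ to the cells are independent and centred, and $E|\zeta^l(u)|^{N+1}\le C\sigma^{N+1}$.*

(II) *With probability tending to one, $\|\zeta^l\|_\infty\le Cz$ and, for every contamination and every $u$ with $e(u)\le c$,*
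$$|\widetilde\alpha_k^l(u)-\alpha_k(u)-\varrho^l(u)-\zeta^l(u)|\le C\{e(u)+z^{3/2}\}.$$

*Proof* Fix one half and cell $j$, and let $T$ be the number of sites in them. Let $D_i$ be the Kronecker product of $V_i$ with the vector of powers of $KU_i-j+1$ used in Step 2. Put $G=T^{-1}\sum_ib_iD_iD_i^T$. By C3, C4 and Bernstein's inequality, $T\asymp n/K$ and $G\succeq cI$ in all cells, with probability tending to one. Condition on such a design.

Let $\vartheta$ collect the Taylor coefficients, so that $Y_i=D_i^T\vartheta+\varrho_i+\epsilon_i$ with $|\varrho_i|\le CK^{-\gamma}$. Put
$$x^*=G^{-1}T^{-1}\sum_iD_i\{\Psi(\epsilon_i)+b_i\varrho_i\}.$$
Write the $k$th polynomial represented by $\vartheta+x^*$ as $\alpha_k+\varrho^l+\zeta^l$, where $\zeta^l$ is the part linear in the $\Psi(\epsilon_i)$. These scores are bounded, centred and independent. Hoeffding's inequality gives (I). It also gives $|x^*|+\|\zeta^l\|_\infty\le Cz$ in all cells, with probability tending to one.

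Let $S(x)=T^{-1}\sum_iD_i\Psi(\epsilon_i+\varrho_i-D_i^Tx)$. By monotonicity and C4, an increment of $\Psi(\epsilon_i+\cdot)$ over an interval of length $t$ has second moment at most $Ct$. Apply Bernstein's inequality to $S(x)-T^{-1}\sum_iD_i\Psi(\epsilon_i)$ on a $1/n$-grid in $\{|x|\le1\}$. Apply it also to the increments over intervals of length $C/n$, which bound the variation between grid points. With probability tending to one, in all cells and for all $|x|\le1$,
$$|S(x)+G(x-x^*)|\le C\{(|x|+z)^2+z(|x|+z)^{1/2}\}.$$

The score $\widetilde S$ of the contaminated data differs from $S$ by at most $Ce$, where $e$ is the value of $e(\cdot)$ on the cell. On the sphere $|x-x^*|=t$ it follows that
$$|\widetilde S(x)+G(x-x^*)|\le C\{e+z^{3/2}+t(t+z^{1/2})\}.$$
Take $t=C'(e+z^{3/2})$ with $C'$ large. If $e$ and $z$ are small, then $-\widetilde S(x)^T(x-x^*)>0$ on the sphere. Since $-\widetilde S(x)$ is a subgradient of the averaged convex objective at $\vartheta+x$, every minimizer lies within $t$ of $\vartheta+x^*$. □

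*Proof of Theorem 1* (I) We reduce to Lemma 2 by symmetrization. Let $\nu_i=(P_i+Q_i)/2$, and write $dP_i=(1+\psi_i)d\nu_i$ and $dQ_i=(1-\psi_i)d\nu_i$. Independently for each site, draw a pair $(o,o')$ with density $1-\psi_i(o)\psi_i(o')$ relative to $\nu_i\otimes\nu_i$. Put
$$\Delta_i=\frac{\psi_i(o)-\psi_i(o')}{1-\psi_i(o)\psi_i(o')}\in[-1,1].$$
Keep the order of the pair with probability $(1+\Delta_i)/2$, and swap it otherwise. The result has density $\{1+\psi_i(o)\}\{1-\psi_i(o')\}$, so its first entry has law $P_i$. With probability $(1-\Delta_i)/2$ in place of $(1+\Delta_i)/2$, the first entry has law $Q_i$. Also $|\Delta_i|\le4\max(|\psi_i(o)|,|\psi_i(o')|)$, so $E|\Delta_i|^s\le CD(P_i,Q_i)$.

Condition on the pairs. Let $a_i$ be $\min\{1,\max(\eta,C'|\Delta_i|)\}$, rounded up to a power of two, and let $J=\lceil\log_2(2/\eta)\rceil$. Put $t_i=\Phi^{-1}\{(1+\Delta_i)/2\}\in[-\infty,\infty]$, where $\Phi$ is the standard normal distribution function. Set $\mu_i=2t_i$ if $a_i<1$, and $\mu_i=0$ otherwise. For $C'$ large, $|\mu_i|\le c_0a_i$.

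Take $\xi,\xi',A$ from Lemma 2. Keep the order in the first sample when $\xi_i+t_i>0$, and in the second when $\xi_i'-t_i>0$. The samples have the required laws and agree off $A$. Since $E\sum_ia_i^s\le Cn\eta^s$,
$$E|A|\le Cn(H^{-d}+HJ_N^2\eta^s).$$
Let $H_0=(J_N^2\eta^s)^{-1/N}$, so that $H_0^{-d}=\eta J_N\asymp\eta\,\ell(\eta)$. If $H_0\ge1$, take $H=\min(L,\lfloor H_0\rfloor)$. Otherwise take $A=\mathcal I_n$. Either way (2) follows.

(II) Drop the index $i$. The region $|\psi|\le\eta/2$ contributes at most $\eta^s/2$ to $D(P,Q)$. Split the rest by sign and dyadic size. This gives a set $F$ on which $\psi$ has one sign and $t<|\psi|\le2t$, with
$$t^s\nu(F)\ge c\eta^s/\log(e/\eta).$$
Then $|P(F)-Q(F)|\ge2t\nu(F)$. With probability tending to one, the numbers of observations in $F$ in the two samples differ by at least $nt\nu(F)$.

Apply Lemma 3 to each sample. With probability tending to one, $|A|\le m$ forces this difference to be at most $C\{m\nu(F)^{1/N}+\log n\}$. For $m=cnt\nu(F)^{1/s}$, with $c$ small and $n$ large, the two bounds are incompatible. □

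Two observations will be used in the lower bounds.

(a) *Random laws.* The diffusion above depends on $(P_i,Q_i)$ only through $(a_i)$, $H$ and $J$, which take countably many values. So the coupling can be performed conditionally on random $P_i,Q_i$. The map $x\mapsto x^{1/s}\ell(x^{1/s})$ is increasing and concave on $(0,1]$. Hence (2) holds whenever $E\sum_iD(P_i,Q_i)\le n\eta^s$. If $Q$ is a shift by $t$ of a law $P$ with finite Fisher information, Jensen's inequality gives
$$D(P,Q)\le\Big\{\int(\sqrt{dP}-\sqrt{dQ})^2\Big\}^{s/2}\le C|t|^s.\tag{9}$$

(b) *From couplings to tests.* Suppose that, given the covariates, the responses under a null law and under a mixture of alternatives can be coupled off a patch with $E|A|\le m/2$. Under the null, draw the second sample and $A$ from their conditional law given the data. Report the second sample if $|A|\le m$, and the clean data otherwise. The reported data are within total variation $1/2$ of the uncontaminated mixture. So the two error probabilities of any test sum to at least $1/2$.

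*Proof of Theorem 2* Part (I) follows from (a), (9) and (b), since $L/n\to0$.

For (II) we use a thinning of Matérn's (1986) type. Put
$$r_i=\tfrac1{12}(|f(W_i)|/\eta)^{s-1}.$$
Retain site $i$ if $|i-j|_\infty>2r_j$ for all $j\ne i$. This event is independent of the observation at $i$. At most $(6r)^N$ other sites lie within distance $2r$ of $i$. Since $(s-1)N=s$, the probability of deletion is at most $E(6r_j)^N=2^{-N}$.

The sup-norm balls of radius $r_i$ about retained sites are disjoint. A patch containing at least two retained sites must leave each of their balls, so it has at least $r_i$ sites in the ball about $i$. Thus
$$\sum_{i\in A,\ i\text{ retained}}r_i\le|A|+\max_ir_i.$$

Let the two regression functions be $f_0$ and $f_0+f$, and consider
$$\frac1n\sum_{i\text{ retained}}r_i\,\operatorname{sgn}\{f(W_i)\}\,\Psi\{Y_i-f_0(W_i)\}.$$
For clean data its mean is zero under $f_0$. By C4 and monotonicity, $\operatorname{sgn}(t)\phi_i(t)\ge c|t|$ on the bounded range allowed by C1 and C3. So its mean under $f_0+f$ is at least $cE\{r_i|f(W_i)|\}=c\eta/12$.

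The $r_i$ are bounded, so the summands are bounded and have finite dependence range. The variance is therefore $O(1/n)$. Contamination changes the statistic by at most $C\pi+o(1)$. Thresholding at $c\eta/24$ proves (II). □

*Proof of (I) in Theorems 3 and 4* Work in the Gaussian submodel, subtract the known error mean, and set all coefficients except $\alpha_1$ to zero. It suffices to treat the largest term of each rate.

If that term involves $\pi_-$, then $\pi_-\ge n^{-1/(2\kappa)}$. For $N\ge3$ this gives $m\ge n^{3/8}$. For $N=2$ it gives $m\ge L\ell(\pi)$, while also $m=L^2\pi$. In both cases $L/m\to0$ uniformly. Consequently the right side of (2) is at most $m/2$ whenever $\eta\le c\pi_-$.

Fix a small nonzero smooth function $\varphi$ with compact support in $(0,1)$, so that all the functions below belong to $\mathcal H$.

*One bump.* Let $\alpha_1(u)=h^\gamma\varphi(u/h)$. By (9), we may take $\eta=Ch^{\gamma+1/s}$ in (a). Choose $h=(c\pi_-)^{1/(\gamma+1/s)}$ with $c$ small. Then (b) applies to the hypotheses $0$ and $\alpha_1$, while
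$$\|\alpha_1\|_2\asymp h^{\gamma+1/2}\asymp\pi_-^\kappa.$$
This proves the term $\pi_-^\kappa$ in both theorems.

*Many bumps.* For an integer $K\le n$ and independent random signs $\sigma_j$, let
$$\alpha_1(u)=K^{-\gamma}\sum_{j=1}^K\sigma_j\varphi(Ku-j+1).\tag{10}$$
Each such function has norm $K^{-\gamma}\|\varphi\|_2$. Given the covariates, the mean vector of the responses is $\sum_j\sigma_j\mu^{(j)}$. The $\mu^{(j)}$ have disjoint supports, and $|\mu^{(j)}|^2\le CK^{-2\gamma}n_j$, where $n_j$ counts the $U_i$ in cell $j$.

Let $P^\circ=N(0,I/2)$, and let $Q^\circ$ be the mixture of the laws $N(\sum_j\sigma_j\mu^{(j)},I/2)$. Then
$$\mathrm{KL}(Q^\circ\|P^\circ)\le\log\{1+\chi^2(Q^\circ\|P^\circ)\}=\sum_j\log\cosh(2|\mu^{(j)}|^2)\le2\sum_j|\mu^{(j)}|^4.$$
Its expectation is at most $Cn^2K^{-4\gamma-1}$. The laws of the responses are obtained from $P^\circ$ and $Q^\circ$ by adding independent $N(0,I/2)$ noise. Taking $K^{-\gamma}$ to be a small multiple of $n^{-\varsigma}$, Pinsker's inequality proves the first term of $\delta_{\rm sel}$ without any outliers.

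For the middle term, use the Gaussian transport inequality of Talagrand (1996). It gives a coupling $S\sim P^\circ$, $S'\sim Q^\circ$ with $E|S-S'|^2\le\mathrm{KL}(Q^\circ\|P^\circ)$, given the covariates. One may take the monotone coupling along each $\mu^{(j)}$.

Given $(S,S')$, apply (a) to $P_i=N(S_i,1/2)$ and $Q_i=N(S_i',1/2)$. This couples the null responses with those of the mixture (10). By (9) and Jensen's inequality, we may take
$$\eta=C\sqrt n\,K^{-2\gamma-1/2}.$$
This is at most $c\pi_-$ when $K^{-\gamma}$ is a small multiple of $(\pi_-/\sqrt n)^\varsigma$. Now (b) proves the middle term.

Finally, the term $n^{-\gamma/(2\gamma+1)}$ in Theorem 4 is the classical bound of Stone (1982); see also Tsybakov (2009, Sect. 2.6). It applies because multiplying the centred response by the sign $X_{i1}$ gives ordinary Gaussian regression on $U_i$. □

*Proof of (II) in Theorems 3 and 4* We may assume $\delta\le\delta_0$. Otherwise both claims hold after enlarging $C$, because $\|\alpha_k\|_2\le B$.

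We may also enlarge $m$ to $\max(m,\lceil n^{1/3}\rceil)$ in the analysis. Since $\kappa\ge4/5$, this multiplies each rate by at most three for large $n$. As $K\le Cn^{2/7}$, we then have $m\ge K\log n$.

Fix a small $c_1>0$, depending on $c_*$. We choose $C_1$ large, then $C_0$ large depending on $\tau$, and then $\delta_0$ small.

Take $\iota$ with $\max\{4/5,2\gamma/(2\gamma+1)\}<\iota<1-1/(4\gamma)$. Since $\delta\ge n^{-\varsigma}$, we have $z\le C\delta^\iota$. Hence
$$z/\lambda,\quad z^{3/2}/\delta\quad\text{and}\quad z^{5/2}/\delta^2\quad\text{are as small as we wish.}\tag{11}$$

*Distribution of the outliers over cells.* For a union $F$ of $j$ cells, mark the sites of $\Lambda_1\cup\Lambda_2$ with $U_i\in F$. Apply Lemma 3 with $t=2j\log n$, and take a union bound over $j$ and $F$. Note that $j\log n\le m(j/K)^{1/N}$. With probability tending to one, for every contamination and every $F$,
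$$\int_Fe\le C\pi(j/K)^{1/N}.$$
So the decreasing rearrangement of $e$ is at most $C\pi t^{-1/s}$ for $0<t\le1$. Integration gives
$$\|e\|_{(N+1)/N}\le C\pi,\qquad\|\min(e,\lambda)\|_2^2\le C\pi_+^s\lambda^{2-s}\le C\delta^2/C_0.\tag{12}$$
The last step uses $\delta^{s/\kappa}\lambda^{2-s}=\delta^2$.

*Selection.* Fix $k$, write $\alpha=\alpha_k$, and let $\mathcal U=\{u:|\alpha(u)|\le\lambda/2\}$. By Lemma 5,
$$[\widetilde\alpha_k^l]_\lambda=[\alpha+\varrho^l+\zeta^l]_\lambda+E^l,\qquad|E^l|\le C\{\min(e,\lambda)+z^{3/2}\}.$$
Where $e>c$, this follows simply from $|E^l|\le2\lambda$. By (11), $|\varrho^l+\zeta^l|\le\lambda/16$.

Put $G^l=[\widetilde\alpha_k^l]_\lambda-\zeta^l1_{\mathcal U}$. On $\mathcal U$ we have $G^l=\alpha+\varrho^l+E^l$. Off $\mathcal U$ we have $|G^l-[\alpha]_\lambda|\le|[\alpha]_\lambda|/8+|E^l|$. With $\Delta=\|[\alpha]_\lambda\|_2$, (11) and (12) give
$$\|G^l-[\alpha]_\lambda\|_2\le\Delta/8+c_1\delta.\tag{13}$$
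Moreover,
$$T_k-\int G^1G^2=\int_{\mathcal U}\{\zeta^1(\alpha+\varrho^2)+\zeta^2(\alpha+\varrho^1)\}+\int_{\mathcal U}\zeta^1\zeta^2+\int_{\mathcal U}(\zeta^1E^2+\zeta^2E^1).$$

Given the design, the first two integrals on the right are centred. By Lemma 5(I), their variances are at most $C(\Delta+\delta)^2/n$ and $CK/n^2$. By Hölder's inequality and (12), the third is at most $C\{\pi\max_l\|\zeta^l\|_{N+1}+z^{5/2}\}$ in absolute value. Also $\|\zeta^l\|_{N+1}=O_p(\sigma)$ uniformly.

The definition of $\delta_{\rm sel}$ gives
$$n^{-1/2}\le\delta/C_0,\qquad \sqrt K/n+\pi\sigma\le C\delta^2/C_0.$$
Therefore, with probability at least $1-\tau/p$, (13) holds for every contamination together with
$$\Big|T_k-\int G^1G^2\Big|\le c_1\delta(\Delta+\delta).\tag{14}$$

If $\alpha\equiv0$, (13) and (14) give $T_k\le2c_1\delta^2<c_*^2\delta^2/4$. If $\|\alpha\|_2\ge\delta$, Lemma 4 gives $\Delta\ge c_*\delta$. The right side of (13) is then at most $\Delta/4$, so $\int G^1G^2\ge7\Delta^2/16$. By (14), $T_k>c_*^2\delta^2/4$. A union bound over $k$ proves Theorem 3(II).

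*Estimation.* With $\delta=C_0\delta_{\rm est}(\pi_+)$ we have $\sigma\le C\delta/C_0$. Lemma 5, (11) and (12) give $\|[\widetilde\alpha_k^1-\alpha_k]_\lambda\|_2\le c_1\delta$ for all $k$, with probability at least $1-\tau$.

The map $(g,g')\mapsto\|[g-g']_\lambda\|_2$ is a metric. By Step 4,
$$\|[\widehat\alpha_k-\alpha_k]_\lambda\|_2\le2c_1\delta<c_*\delta.$$
Lemma 4 now gives $\|\widehat\alpha_k-\alpha_k\|_2<\delta$. □

*Proof of (3)* For the lower bounds, couple the one-bump alternative with the null maximally at each site. The expected number of changes is at most $Cnh^{\gamma+1}$, so the argument of (b) applies with $h=(c\pi)^{1/(\gamma+1)}$. The terms free of $\pi$ are unchanged.

In the upper bounds, the outliers enter only through $\|\min(e,\lambda)\|_2^2$ and $\int e|\zeta^l|$. For any set of $m$ sites, $\|e\|_1\le\pi$. Since $|\zeta^l|\le\lambda$, both quantities are at most $\pi\lambda$. This is at most $\delta^2/C_0$ when $\delta\ge C_0\pi^{\kappa_\infty}$, and the rest of the proof applies as written. □
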